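# Sharp network thresholds for recovering distributed patterns from local correlations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network node can correlate the traffic on its own links without transmitting any time series. We give sharp conditions under which these correlations determine a generic rank-$r$ background on the whole network and separate it from sparse anomalies. It suffices that every node have $r+O(\sqrt r)$ links and every cut with at least three nodes on each side have $2r+O(\sqrt r)$ links. The network is otherwise arbitrary, and both leading constants are optimal. With proportionally more links, anomalies of any magnitude may occupy a fixed fraction of every cut. Recovery is stable under small entrywise errors. For random regular networks and $r\ge3$, the exact degree threshold for the background is $r+1$. These thresholds reach a regime in which weak anomalies are undetectable at every individual node, yet are recovered exactly by fusion.**

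***Index Terms*—Distributed detection, matrix completion, identifiability, factor analysis, graph rigidity, edge connectivity.**

## I. Introduction

We study the recovery of weak, distributed patterns from correlations that a network can compute locally.

Paffenroth et al. [1] model the correlation matrix of link traffic as a low-rank background, a sparse anomaly, and diagonal noise. In an experiment on the Abilene network, they observe an entry only when its two links share a node. They also argue that fusion reveals patterns that no single node can discern. Their theorem, like the standard guarantee for robust principal component analysis [2], assumes uniformly random observations, so it does not cover this experiment. We ask which networks make such recovery possible, and whether it remains possible when every node alone is blind.

Methods for overlapping covariance blocks usually factor each block and then align the factors. Sequential alignment [3] needs overlaps of size $r$, whereas two nodes share at most two links. Simultaneous linear alignment [4] is an easy route when nodes have about $2r$ links, but below that average degree its equations are underdetermined. Both methods require each node to determine its own low-rank block. Near degree $r$ this is impossible, because the noise variances are unknown.

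Rigidity theory offers another approach to completion [5]–[7]. With a known diagonal, Villányi's theorem [8] applies to any observation graph whose connectivity is quadratic in $r$. The conditions in [9] require cubic connectivity for rectangular matrices, or about half of every row for symmetric ones. Our observation graph is the *line graph* of the network. Jackson, Jordán, and Villányi [10] improve the connectivity bounds for such clique-covered graphs in dimension three, and [11] announces a characterization in that dimension. Both correspond to rank four with a known diagonal. Recent results in arbitrary dimension treat locally tree-like random graphs [12] and strong expanders [13]. A line graph is a union of cliques, and in the regular case its second eigenvalue is at least about half its degree.

Our contributions are an asymptotically optimal degree and cut condition for arbitrary networks, and an exact threshold for random regular networks. The main observation is that one additional link per node pays for one additional unit of rank, provided that contracting the new links leaves enough spanning trees. A rounding theorem then splits an arbitrary well-connected network into such layers. The results concern what the data determine. We do not claim that the convex program of [1], or any efficient algorithm, attains these thresholds.

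Section II states the theorems and develops the algebraic tools. Section III proves optimality and draws consequences, and Section IV lists open questions. The appendix proves Theorem 2.1.

## II. Methods, Assumptions, and Procedures

### A. Background and Signal Model

A *network* $G=(V,E)$ is a loopless multigraph with at most two links between any two nodes. The two directions of a physical connection may therefore be separate links. For $\emptyset\ne X\subsetneq V$, the *cut* $\partial X$ is the set of links with exactly one end in $X$.

Two distinct links are *neighbors* if they share a node. Let $\Omega=\Omega(G)$ be the set of unordered pairs of neighbors. The operator $\mathcal P_\Omega$ retains these entries of a symmetric matrix and sets the others to zero. The norm $\|\cdot\|_\infty$ is the largest absolute entry.

Following [1], the second-order data form an $E\times E$ matrix
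$$M=L_0+S_0+\Sigma_0+Z_0 .$$
Here $\Sigma_0$ is an unknown diagonal matrix, which $\mathcal P_\Omega$ discards, and $\|\mathcal P_\Omega(Z_0)\|_\infty\le\epsilon$.

The background $L_0$ belongs to the set $\mathcal R_r$ of positive semidefinite matrices of rank at most $r$. Thus $(L_0)_{ef}=p_e\cdot p_f$ for some $p:E\to\mathbb R^r$. We call $p$ and $L_0$ *generic* if the coordinates of $p$ are algebraically independent over $\mathbb Q$. This holds almost surely when $p$ has a density.

Let $\mathcal F$ be a family of sets of links. A symmetric matrix is *$\mathcal F$-sparse* if it is supported on $F\times F$ for some $F\in\mathcal F$. We assume that $S_0$ is $\mathcal F$-sparse. Its support is unknown, and its values may depend on $L_0$. The recovery problem is
$$\text{find } L\in\mathcal R_r \text{ and } \mathcal F\text{-sparse } S\quad\text{with}\quad\|\mathcal P_\Omega(M-L-S)\|_\infty\le\epsilon. \tag{1}$$

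We say that $G$ *resolves rank $r$ against $\mathcal F$* if the following holds. For every generic $L_0$ there are $K,\epsilon_0>0$ such that, for all $0\le\epsilon\le\epsilon_0$ and all admissible $S_0$ and $Z_0$, every solution of (1) satisfies
$$\|L-L_0\|_\infty+\|\mathcal P_\Omega(S-S_0)\|_\infty\le K\epsilon. \tag{2}$$
At $\epsilon=0$ this is exact recovery of the entire background and of the observed anomaly.

We use two classical results.

*Tree packing [20], [21]:* A multigraph has $r$ edge-disjoint spanning trees if and only if, for every $s$, each partition of its vertices into $s$ parts is crossed by at least $r(s-1)$ edges. In particular, $2r$-edge-connectivity suffices.

*Edge covers [22]:* The edges of a multigraph with minimum degree at least $d$ and multiplicity at most $\mu<d$ can be partitioned into $d-\mu$ sets, each covering every vertex.

### B. Recovery from Local Correlations

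Call a network *$(k,\alpha)$-connected* if every node has degree at least $k$, and every cut with at least three nodes on each side has at least $(2+\alpha)k$ links. Call a set of links *$\eta$-thin* if it contains at most a fraction $\eta$ of every cut.

**Theorem 2.1 (Arbitrary networks):** There is an absolute constant $C$ with the following property. Let $r\ge1$, $0\le\alpha\le\frac12$, and $0\le\eta<\frac12$. If
$$(1-2\eta)k\ \ge\ r+C\min\{\sqrt r,\ \alpha^{-1}\log(2r)\}, \tag{3}$$
then every $(k,\alpha)$-connected network resolves rank $r$ against the $\eta$-thin sets. For $\alpha=0$ the minimum is $\sqrt r$.

*Proof:* See the appendix. ■

The condition does not involve the size of the network. Any set of at most $\eta k$ links is $\eta$-thin. If $|\partial X|\ge h|X|$ whenever $|X|\le|V|/2$, then so is any set with at most $\eta h$ links at each node. In a good expander, a constant fraction of all links may therefore be anomalous.

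**Theorem 2.2 (Exact threshold):** Fix integers $r,k\ge3$ and $0\le t<r/2$. Let $G$ be a uniformly random simple $k$-regular network on an even number $n$ of nodes. With probability tending to one as $n\to\infty$:

1. If $k\ge r+1+2t$, then $G$ resolves rank $r$ against the sets of at most $t$ links.
2. If $k\le r$, then $G$ does not resolve rank $r$, even without anomalies.

The proof is in Section II-E. Both theorems rest on the next three lemmas.

### C. Raising the Rank by One

Let $\phi(p)=(p_e\cdot p_f)_{ef\in\Omega}$. A *motion* at $p$ is an element $q$ of the kernel of $d\phi_p$, so that
$$p_e\cdot q_f+q_e\cdot p_f=0\qquad(ef\in\Omega).$$
Let $\kappa_r(G)$ be the dimension of this kernel at generic $p$, with $\kappa_0=0$. It is also the minimum of that dimension over all $p$.

Every skew matrix $A$ gives a motion $q=Ap$. Our networks have at least $r$ links, so $\kappa_r\ge\binom r2$. We call $G$ *$r$-completable* if equality holds.

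A *stress* is a vector orthogonal to the range of $d\phi_p$. At generic $p$, the stresses form a space of dimension
$$|\Omega|-r|E|+\kappa_r(G). \tag{4}$$

We say that $G$ *determines rank $r$* if each generic $L_0$ is the only member of $\mathcal R_r$ with its entries on $\Omega$. This implies completability. Indeed, near a generic $p$ the fiber of $\phi$ is a manifold of dimension $\kappa_r$, while the configurations with the same Gram matrix have dimension $\binom r2$.

Suppose that a multigraph has $r$ edge-disjoint spanning trees and generic vectors $p_f\in\mathbb R^r$ on its edges. Then, for vectors $w_a$ on its vertices,
$$(w_a-w_b)\cdot p_f=0\ \text{ for all edges } f=ab\quad\Longrightarrow\quad w\text{ is constant}. \tag{5}$$
This is clear when the edges of the $i$th tree carry the $i$th basis vector, and the rank of the system is maximal at generic vectors.

For a set $J$ of links outside a network $H$, form $H/J$ by deleting the nodes not covered by $J$ and identifying the nodes within each component of $J$.

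The next lemma combines coning [6] with the collapsing of vertices used in rigid partitions [14]. Its induction is in the spirit of the Horace method [15].

**Lemma 2.3 (One layer):** Let $G$ be obtained from a network $H$ by adding a set $J$ of links. Suppose that

1. $H$ has minimum degree at least $r$, and each of its links has an end covered by $J$;
2. $H$ has a nonzero stress at generic configurations in $\mathbb R^{r-1}$;
3. $H/J$ has $r$ edge-disjoint spanning trees.

Then $\kappa_r(G)\le\kappa_{r-1}(H)+r-1$.

*Proof:* It suffices to bound the motions at one configuration. On $H$, choose $p_f=(p'_f,s_f)\in\mathbb R^{r-1}\times\mathbb R$ generically. On every $e\in J$, put $p_e=u:=(0,\dots,0,1)$.

Let $q$ be a motion. For neighbors $e\in J$ and $f\in H$,
$$q_e\cdot p_f=-u\cdot q_f. \tag{6}$$
The vectors $p_f$ at any node span $\mathbb R^r$. Hence neighboring links of $J$ have the same $q_e$, and $q$ is constant on each component of $J$. By (6) and (5), it has a single value $w$ on all of $J$.

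The skew matrices $au^T-ua^T$ with $a\perp u$ give an $(r-1)$-dimensional space of motions. After subtracting one of them, we may assume that $w=\beta u$. Equation (6) then gives $q_f=(y_f,-\beta s_f)$. For neighbors $f,g\in H$, we obtain
$$p'_f\cdot y_g+y_f\cdot p'_g=2\beta s_fs_g .$$

Choose a nonzero stress $\omega$ of $(H,p')$ with entries in the field $\mathbb Q(p')$. Applying it gives $\beta\sum\omega_{fg}s_fs_g=0$. The sum is nonzero because $s$ is algebraically independent over that field. Thus $\beta=0$, and $q$ is determined by the motion $y$ of $(H,p')$. ■

### D. From Motions to Stable Recovery

The following lemma uses Connelly's tangent-space argument [16]. Deleting an index to obtain uniqueness also appears in [7].

**Lemma 2.4 (Local linearity):** Let $p$ be generic and let $\phi(\tilde p)=\phi(p)$. Suppose that a link $e$ has at least $r$ neighbors and that $\kappa_r(G-e)\le\kappa_r(G)$. Then there is a matrix $B_e$ such that $\tilde p_f=B_ep_f$ for every neighbor $f$ of $e$.

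*Proof:* Let $\mathcal Y$ be the Zariski closure of the image of $\phi$. By genericity, $\phi(p)$ is a smooth point of $\mathcal Y$, and the tangent space there is the range of $d\phi_p$. This space contains the range of $d\phi_{\tilde p}$.

Fix $a\in\mathbb R^r$, and let $\tilde q$ equal $a$ on $e$ and zero elsewhere. There is then a $q$ with $d\phi_p(q)=d\phi_{\tilde p}(\tilde q)$. Its restriction to $G-e$ is a motion.

Restriction of motions from $G$ to $G-e$ is injective, because the vectors on the neighbors of $e$ span $\mathbb R^r$. By the dimension hypothesis it is also onto. Subtracting a motion of $G$, we may therefore assume that $q$ vanishes off $e$. Now $a\cdot\tilde p_f=q_e\cdot p_f$ for every neighbor $f$. Letting $a$ run through the standard basis gives the rows of $B_e$. ■

**Lemma 2.5 (Anomalies and noise):** Suppose that, for all $F,F'\in\mathcal F$, the network $G-(F\cup F')$ has a spanning subnetwork $H$ of minimum degree at least $r$ that determines rank $r$. Then $G$ resolves rank $r$ against $\mathcal F$.

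*Proof:* There are finitely many pairs $F,F'$, so we may fix the sets supporting $S_0$ and $S$. Let $\pi$ retain those entries of $\Omega$ that involve at least one link of $H$. Both anomalies vanish there, and so
$$\|\pi(L)-\pi(L_0)\|_\infty\le2\epsilon .$$

Every generic member of $\mathcal R_r$ is determined by its image under $\pi$. Its vectors on $H$ are determined up to a common orthogonal map, and every other link has at least $r$ neighbors in $H$.

The members of $\mathcal R_r$ that are not so determined form a semialgebraic set defined over $\mathbb Q$. This set contains no generic matrix. It therefore lies in a subvariety of smaller dimension defined over $\mathbb Q$, and it misses a neighborhood of $L_0$.

Since $\pi$ is generically injective, the Zariski closure of $\pi(\mathcal R_r)$ has the same dimension as $\mathcal R_r$. By genericity, $\pi(L_0)$ is a smooth point of it and $\pi$ is an immersion at $L_0$. Thus $\pi$ maps a neighborhood of $L_0$ diffeomorphically onto a neighborhood of $\pi(L_0)$ in the real points of that closure.

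For small $\epsilon$ there is consequently an $L'\in\mathcal R_r$ with $\pi(L')=\pi(L)$ and $\|L'-L_0\|_\infty=O(\epsilon)$. This $L'$ is determined by its image, so $L=L'$. Finally,
$$\|\mathcal P_\Omega(S-S_0)\|_\infty\le2\epsilon+\|L-L_0\|_\infty ,$$
which gives (2). ■

### E. Random Regular Networks

*Proof of Theorem 2.2:* Part 2 follows from Proposition 3.1(1) below. We prove part 1.

*Step 1: the random structure.* Take $\lfloor k/2\rfloor$ independent uniform Hamilton cycles, together with a uniform perfect matching if $k$ is odd. Their union is simple with probability bounded away from zero. Conditioned on simplicity, it is contiguous to the uniform $k$-regular graph, meaning that the two models have the same high-probability properties [23, Sec. 4]. Likewise, one Hamilton cycle plus one perfect matching is contiguous to the uniform cubic graph.

Split each cycle into two perfect matchings, labeled at random, so that there are $k$ matchings in all. There is a constant $\gamma>0$ such that, with high probability:

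- The union of any one of the cycles with any one of the matchings outside it has $|\partial X|\ge\gamma|X|$ whenever $|X|\le n/2$. This is the expansion of random cubic graphs [24].
- Every set $X$ of at most $2k/\gamma$ nodes spans at most $|X|$ links of $G$ [23, Sec. 2].

Delete any $2t$ or fewer links. Since $k\ge4t+2$, some cycle $G_2$ is untouched. At least $r-1$ further matchings $J_2,\dots,J_r$ are also untouched. Put $G_{j+1}=G_j\cup J_j$. By Lemma 2.5, it is enough to show that $G_{r+1}$ determines rank $r$.

*Step 2: tree packing.* The multigraph $K_j=G_j/J_j$ is $2j$-regular. Each of its cuts is a cut $\partial X$ of $G_{j+1}$ with $|X|$ even and at most $n/2$. This cut has $2j$ links if $|X|=2$. It has at least $(j-1)|X|\ge2j$ links if $4\le|X|\le2k/\gamma$, and at least $2k$ links if $X$ is larger. Hence $K_j$ is $2j$-edge-connected.

After any one vertex is deleted, a partition into $s\ge2$ parts is still crossed by at least $(2js-2j)/2=j(s-1)$ edges. So $K_j$ has $j$ disjoint spanning trees, as does $K_j$ minus any vertex.

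*Step 3: induction on the rank.* We have $\kappa_1(G_2)=1$, because in a motion the ratios $q_f/p_f$ alternate in sign around the even cycle. Also $|\Omega(G_j)|=(j-1)|E(G_j)|$. By (4), each $G_j$ has a nonzero stress in rank $j-1$. Lemma 2.3, applied with $J=J_j-e$, gives
$$\kappa_j(G_{j+1}-e)\le\kappa_{j-1}(G_j)+j-1\qquad(e\in J_j). \tag{7}$$

We claim that $G_{j+1}$ determines rank $j$ whenever
$$\kappa_j(G_{j+1})\ge\kappa_{j-1}(G_j)+j-1. \tag{8}$$
Let $p$ be generic and $\phi(\tilde p)=\phi(p)$. By (7) and (8), Lemma 2.4 supplies $B_e$ for all $e\in J_j$. Applying (5) in $K_j$, row by row, shows that these matrices have a common value $B$. Hence $\tilde p=Bp$ on $G_j$.

It follows that $p_f^T(B^TB-I)p_g=0$ for consecutive links $f,g$ of $G_2$. For large $n$ there are $\binom{j+1}2$ disjoint such pairs, and their generic symmetrized products span the symmetric matrices. Thus $B$ is orthogonal. The neighbors of each $e\in J_j$ then force $\tilde p_e=Bp_e$, which proves the claim.

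For $j=2$, either (8) holds or $\kappa_2(G_3)\le1$. In both cases $G_3$ is $2$-completable. For $j\ge3$, induction shows that the right side of (8) equals $\binom j2$. So (8) holds, and $G_{j+1}$ determines rank $j$ and is $j$-completable. Taking $j=r$ finishes the proof. ■

## III. Results and Discussion

### A. Optimality

Neither leading constant in Theorem 2.1 can be lowered.

**Proposition 3.1:**

1. A $k$-regular network with $k\le r$ and $|E|>\max\{r,\binom r2\}$ is not $r$-completable.
2. For each $r\ge3$, there are networks of arbitrarily large minimum degree, with at least $2r-4$ links in every cut, that are not $r$-completable.

In both cases a continuum of backgrounds produces the same local correlations as any given generic one.

*Proof:* For part 1, $|\Omega|\le(k-1)|E|$, and so $\kappa_r\ge r|E|-|\Omega|\ge|E|>\binom r2$.

For part 2, arrange $N>\binom r2$ large cliques in a ring. Join cliques $i-1$ and $i$ by a bundle of $r-2$ links. Every cut splits a clique or contains two bundles.

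Given a generic $p$, choose a nonzero skew matrix $B_i$ that annihilates the vectors of bundle $i$. There is a nontrivial relation $\sum_i t_iB_i=0$. Put $A_i=\sum_{l\le i}t_lB_l$, and set $q_e=A_ip_e$ whenever $e$ has an end in clique $i$. This is well defined and is a motion. The $A_i$ are not all equal, so it does not come from a single skew matrix. ■

### B. Patterns That No Node Can Detect

The covariance matrices of $k\ge r$ variables with $r$ factors and diagonal noise form a set of dimension
$$\min\left\{k(r+1)-\tbinom r2,\ \tbinom{k+1}2\right\}$$
by [25, Theorem 2]. This is the full dimension when $(k-r)^2\le k+r$. The parametrization is then a submersion at generic loadings and positive noise variances.

Consider a node of such a degree. For every sufficiently small $S_0$, its whole covariance block equals that of some *anomaly-free* rank-$r$ model. With Gaussian signals, no test at that node can distinguish the two, however long it observes.

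Our thresholds lie inside this regime. Fix $\alpha>0$ and $t$, let $r$ be large, and take $\eta=t/k$ in Theorem 2.1. Every $k$-regular, $(k,\alpha)$-connected network with
$$r+2t+C\alpha^{-1}\log(2r)\ \le\ k\ \le\ r+\sqrt{2r}$$
resolves anomalies on $t$ links, although no node can detect weak ones. Theorem 2.2 gives explicit instances, such as $r=21$, $k=28$, and $t=3$. This establishes, at the level of identifiability, the phenomenon proposed in [1].

### C. Rigidity of Line Graphs

A graph is generically rigid in $\mathbb R^d$ exactly when its edges, together with the diagonal, form a $(d+1)$-completable pattern [6, Corollary 2.6].

Suppose that the line graph of a simple regular network is $2k$-connected. The network then has degree greater than $k$. A cut with a link on each side separates the line graph, so it has at least $2k$ links. A side with at least three nodes and no internal link has at least $3k$ outgoing links. The network is therefore $(k,0)$-connected, and Theorem 2.1 gives the following.

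**Corollary 3.2:** For an absolute constant $C'$, every $(2d+C'\sqrt d)$-connected line graph of a simple regular graph is generically rigid in $\mathbb R^d$.

For general graphs, the optimal connectivity bound is $d(d+1)$ [8].

## IV. Conclusions and Future Directions

About $r$ links per node and $2r$ links across each larger cut suffice for local correlations to determine a rank-$r$ background. A modest surplus separates it from sparse anomalies, including anomalies that every node would miss.

Three questions remain. Can the error term in (3) be replaced by an absolute constant? How does the stability constant in (2), which our proof does not estimate, depend on the network? How close to degree $r$ can an efficient algorithm operate?

## Appendix: Proof of Theorem 2.1

We first state a rounding lemma and deduce the theorem from it.

**Lemma A.1 (Thinning):** There is an absolute integer $c_0\ge1$ with the following property. Let $G$ be $(k,\alpha)$-connected, where $0\le\alpha\le\frac12$, and let $c_0\le k'\le k-c_0$. Then $G$ has a $(k',\alpha)$-connected spanning subnetwork such that the remaining links have minimum degree at least $k-k'-2c_0$.

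**Proposition A.2:** For an absolute constant $C_1$ and $0\le\alpha\le\frac12$, every $(k,\alpha)$-connected network with $k\ge r+C_1\min\{\sqrt r,\alpha^{-1}\log(2r)\}$ is $r$-completable.

*Proof:* Put
$$\sigma_i=(2c_0+2)(i+1),\qquad a_0=0,\qquad a_{i+1}=\lfloor(1+\alpha/2)(a_i+\sigma_i)\rfloor .$$
We show by induction on $i$ that, for $0\le r\le a_i$, every $(r+\sigma_i,\alpha)$-connected network is $r$-completable. The case $i=0$ is trivial.

For the inductive step, write $a=a_i$. We may assume that $a<r\le a_{i+1}$. Let $G$ be $(r+\sigma_{i+1},\alpha)$-connected. Lemma A.1 gives an $(a+\sigma_i,\alpha)$-connected subnetwork $H_a$, which is $a$-completable by induction. The remaining links have minimum degree at least $r-a+2$, so they split into edge covers $J_{a+1},\dots,J_r$. Put $H_j=H_{j-1}\cup J_j$.

For $a<j\le r$, the network $H_{j-1}$ has minimum degree at least $j-1+\sigma_i\ge j+2$. Each of its links has at least $2j+1$ neighbors, so (4) gives a nonzero stress in rank $j-1$.

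A cut of $H_{j-1}$ with exactly two nodes on one side has at least $2(j+2)-4=2j$ links. A cut with at least three nodes on each side has at least $(2+\alpha)(a+\sigma_i)\ge2j$ links. Every component of $J_j$ has at least two nodes, so $H_{j-1}/J_j$ has $j$ disjoint spanning trees. Lemma 2.3 now shows successively that each $H_j$ is $j$-completable. Since $H_r=G$, the induction is complete.

Finally, $a_{i+1}\ge(1+\alpha/2)a_i+i+1$. Hence $a_i\ge i^2/2$ and $a_i\ge(1+\alpha/2)^{i-1}$ for $i\ge1$. The first $i$ with $a_i\ge r$ therefore has $\sigma_i=O(\min\{\sqrt r,\alpha^{-1}\log(2r)\})$. ■

*Proof of Theorem 2.1:* Let $F,F'$ be $\eta$-thin and put $H=G-(F\cup F')$. This network is $((1-2\eta)k,\alpha)$-connected. Deleting one more link lowers the first parameter by at most one. For $C$ large enough, $H$ has minimum degree at least $r+2$, and every $H-e$ is $r$-completable by Proposition A.2.

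Let $p$ be generic on $H$ and let $\phi(\tilde p)=\phi(p)$. Lemma 2.4 gives a matrix $B_e$ for every link. Neighboring links have at least $r$ common neighbors, so their matrices agree. Since $H$ is connected, $\tilde p=Bp$ for a single matrix $B$.

For any link $f$, the vector $(B^TB-I)p_f$ is orthogonal to the vectors on all neighbors of $f$, and hence is zero. Thus $B$ is orthogonal, and $H$ determines rank $r$. Lemma 2.5 completes the proof. ■

It remains to prove Lemma A.1. We use Jain's uncrossing and token counting [17], and we contract nearly integral sets as Hershkowitz, Klein, and Zenklusen do [18]. Kumar and Swamy [19] obtain additive guarantees with degree bounds for ordinary edge connectivity. Here the required cuts are at least twice the required degree, so sets near a single node need separate treatment.

*Proof of Lemma A.1:* Put
$$c=1000,\qquad d=k'+c_0,\qquad\theta=d/k,\qquad\lambda=(2+\alpha)d\in[2d,\tfrac52d].$$
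Every $O(1)$ below is an absolute constant independent of $c_0$. We choose $c_0$, and hence $d$, large compared with these constants.

For weights $x\in[0,1]^E$, write $x(\partial X)$ for the weight of a cut and $x(X,Y)$ for the weight between disjoint node sets. We shall find $z\in\{0,1\}^E$ such that
$$|z(\partial v)-\theta\deg v|\le c\quad\text{for all } v\in V, \tag{9}$$
$$z(\partial Y)\ge\lambda-O(1)\quad\text{whenever } |Y|,|V\setminus Y|\ge3. \tag{10}$$
The links with $z_e=1$ then form a $(k',\alpha)$-connected network. The others have minimum degree at least $k-d-c\ge k-k'-2c_0$, as required.

*Step 1: the procedure.* Start with $x\equiv\theta$. A link is *open* if $0<x_e<1$. Once a link is no longer open, its weight never changes.

We maintain a partition of $V$ into *atoms*, initially single nodes. Larger atoms are called *clusters*. A union of atoms is

- *exempt* if it has at most two nodes or is a single cluster;
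- *active* if neither it nor its complement is exempt;
- *tight* if it is active and its cut has weight exactly $\lambda$.

A union of atoms that contains a nonexempt union is itself nonexempt. We maintain $x(\partial X)\ge\lambda$ for all active $X$, and repeatedly apply the first available rule.

1. If at most $c$ links are open, round them arbitrarily and stop.
2. If at most $c$ open links have an end in some tight set, merge that set into one cluster.
3. Replace $x$ by a vertex of the polytope of vectors in $[0,1]^E$ that preserve the weights of nonopen links, satisfy all active cut inequalities, and preserve $x(\partial v)$ at every node with more than $c$ open links.

Merging creates no new active sets. The weighted degree of a node changes only after it has at most $c$ open links, so (9) holds throughout. Two nodes are joined by weight at most $2$. Hence, at all times,
$$x(\partial X)\ge3d-O(1)>\lambda\qquad(3\le|X|\le10). \tag{11}$$
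Every cluster $Q$ and its complement therefore have more than ten nodes. From the time $Q$ is formed,
$$|x(\partial Q)-\lambda|\le c. \tag{12}$$

Let $U$ be the set of open links, and let $\chi_X\in\mathbb R^U$ be the indicator of $\partial X\cap U$. Steps 2–4 prove the following claim.

*Claim: If rules 1 and 2 are unavailable, then the vectors $\chi_X$ of the tight sets and of the nodes with more than $c$ open links do not span $\mathbb R^U$.*

At a vertex of the polytope with the same open links, these vectors must span. So each use of rule 3 either reduces $U$ or makes rule 2 available, and the procedure terminates.

*Step 2: exceptional sets.* Call a tight set *exceptional* if it is a union of two exempt sets. By (11), it consists of two clusters, or of one cluster and one or two nodes.

In the first case, (12) shows that the two clusters are joined by weight at least $\lambda/2-c$.

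In the second case, let $Q$ be the cluster. For each added node $v$, put
$$g(v)=x(\partial v)-2x(v,Q)=x(\partial(Q\cup v))-x(\partial Q).$$
The set $Q\cup v$ is active, so $g(v)\ge-c$. Tightness bounds the sum of the one or two values $g(v)$ by $c+4$. Hence $x(v,Q)\ge x(\partial v)/2-O(1)$.

Call two atoms *partners* if the weight between them is at least one sixth of the cut weight of each. An atom has at most six partners. Since $\lambda\le\frac52d$, the bounds above show that every exceptional set is a connected set of two or three atoms in the partner graph. An atom thus belongs to at most $6+15+30=51$ exceptional sets.

Place a token on each end of each open link. Call an atom *heavy* if it holds more than $c/3$ tokens, and let $h$ be the number of heavy atoms. Since rule 2 is unavailable, every exceptional set contains a heavy atom. Every node with more than $c$ open links is itself a heavy atom. These two kinds of constraints therefore number at most $52h$.

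*Step 3: uncrossing.* Call a tight set *ordinary* if neither it nor its complement is exceptional. Sets $X,Y$ *cross* if all four corners $X\cap Y$, $X\setminus Y$, $V\setminus(X\cup Y)$, $Y\setminus X$ are nonempty.

Suppose that two ordinary sets cross. In the cyclic order just listed, no two consecutive corners are both exempt. Hence some two opposite corners $Z_1,Z_2$ are nonexempt, and therefore active. Writing $Z_3,Z_4$ for the others,
$$2\lambda=x(\partial X)+x(\partial Y)=x(\partial Z_1)+x(\partial Z_2)+2x(Z_3,Z_4).$$
It follows that $Z_1,Z_2$ are tight and that $\chi_X+\chi_Y=\chi_{Z_1}+\chi_{Z_2}$.

Let $\mathcal L$ be a maximal family of pairwise noncrossing ordinary sets. Its vectors and the exceptional vectors span all tight vectors. Otherwise, choose a tight $X$ outside their span that crosses as few members of $\mathcal L$ as possible. It is ordinary, so it crosses some $Y\in\mathcal L$. Any member of $\mathcal L$ that crosses a corner also crosses $X$, and $Y$ crosses no corner. Thus $\chi_{Z_1}$ and $\chi_{Z_2}$ lie in the span, and so does $\chi_X$, a contradiction.

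Replace members of $\mathcal L$ by their complements so that all avoid one fixed node, and discard repeated vectors. Then $\mathcal L\cup\{V\}$ is a rooted tree under inclusion.

*Step 4: counting.* Assign each atom, with its tokens, to the smallest member of this tree that contains it. A leaf receives more than $c$ tokens.

A nonroot member with exactly one child receives at least two tokens. With none, it would have the same vector as its child. With one, their cut weights would differ by a noninteger, although both equal $\lambda$.

Remove $104$ tokens from each heavy atom. A member that loses tokens still has more than four. Let $\ell$ be the number of leaves and $b$ the number of nonroot members with one child. Fewer than $\ell$ members have several children, so $|\mathcal L|<2\ell+b$. Therefore
$$2|U|\ \ge\ 104h+4\ell+2b\ >\ 2(52h+|\mathcal L|).$$
This proves the claim.

*Step 5: structure of the output.* Let $z$ be the final vector. To prove (10), we must also control cuts that split clusters.

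Call any cluster ever formed, or its complement, a *side*. For a cluster $Q$, let $\Pi_Q$ be the partition of $V$ into $V\setminus Q$ and the atoms merged to form $Q$. Let $\Pi_V$ be the final partition into atoms. Each of these partitions has at least three parts, and each part is a node or a side.

If $Y$ is a union of parts of one such partition, and $|Y|,|V\setminus Y|\ge3$, then
$$z(\partial Y)\ge\lambda-c. \tag{13}$$
For $\Pi_Q$, we may assume that $Y\subseteq Q$. Either $Y$ is a cluster and (12) applies, or $Y$ was active just before $Q$ was formed. In the latter case at most $c$ links of its cut changed afterward. The same argument applies to $\Pi_V$ at the last step.

For every side $X$, its complement is a part of one of these partitions. The other parts are nodes or sides properly contained in $X$. We call them the *subdivision* of $X$.

For any node $v$ in a side $X$, we have
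$$z(v,X\setminus v)\ge z(\partial v)/2-c. \tag{14}$$
To see this, take a minimal side $X'\subseteq X$ containing $v$. Then $\{v\}$ is a part of its subdivision. Apply (12) and (13) to the identity
$$2z(v,X'\setminus v)=z(\partial v)+z(\partial(X'\setminus v))-z(\partial X').$$

*Step 6: arbitrary cuts.* Fix $Y$ as in (10), and color the nodes by membership in $Y$. Call a set *mixed* if it has at least three nodes of each color. Let $W(X)$ be the weight of the links inside $X$ whose ends have different colors. We prove two bounds.

(a) If $X$ is a mixed side whose subdivision has no mixed part, then $W(X)\ge\lambda/2-O(1)$.

(b) If one of the partitions in Step 5 has no mixed part, then $W(V)\ge\lambda-O(1)$.

We treat them together, with $X=V$ in case (b). Each nonsingleton part has more than ten nodes, of which at most two have the minority color. Call these nodes *strays*. By (14), a stray $v$ sends weight at least $z(\partial v)/2-O(1)$ to the majority of its own part. These sets of links are disjoint for different strays. If there are at least five strays, then $W(X)\ge\frac52d-O(1)\ge\lambda-O(1)$.

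Otherwise, recolor the at most four strays. By the same estimate, $W(X)$ increases by at most $O(1)$. The new color classes $X_1,X_2$ of $X$ are unions of parts.

If both classes have at least three nodes, then (13) proves (b). Together with (12) and
$$2z(X_1,X_2)=z(\partial X_1)+z(\partial X_2)-z(\partial X),$$
it also proves (a).

If one class has fewer than three nodes, then it originally had between three and six. Now (11) proves (b). In case (a), (14) gives $W(X)\ge\frac32d-O(1)\ge\lambda/2$. This establishes both bounds.

Suppose finally that some cluster and its complement are both mixed. Choose a minimal mixed side inside each. These two sides are disjoint, and applying (a) to both proves (10).

Otherwise, if a mixed cluster exists, take a minimal one, $Q$. Then $\Pi_Q$ has no mixed part. If no cluster is mixed, then $\Pi_V$ has no mixed part. In either case (b) proves (10). ■
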